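\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde{O}}
\newcommand{\tOm}{\tilde{\Omega}}
\newcommand{\tTh}{\tilde{\Theta}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\en}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\score}{score}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\sgn}{sgn}

\title{The Two-Round Sketching Complexity of Approximate Minimum Cut}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of $(1+\eps)$-approximating the global minimum cut of a
weighted $n$-vertex graph that can be sketched twice, either in two passes over
a stream of edge insertions or in two rounds of messages from servers holding
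the edges. With one round, the cost is known to be $\tTh(n/\eps)$ bits for
randomized algorithms and $\tTh(n/\eps^2)$ bits for deterministic ones. These
are the sizes of ``for each'' and ``for all'' cut sketches.

We determine the two-round cost for every $\eps$. It is
\[
 \tTh\big(n\cdot\min\{\eps^{-1/5},\sqrt n\}\big)\ \text{ with randomness,}
 \qquad
 \tTh\big(n\cdot\min\{\eps^{-1/4},\sqrt n\}\big)\ \text{ without it.}
\]
Both exponents come from one relation. If $s$ bits per vertex buy a sketch with
relative error $\gamma$, then in two rounds they buy a minimum cut with relative
error $\gamma^2/s^3$, and no better. For the lower bounds, we hide the location
of the minimum cut from the first round using as little edge weight as possible.
For the upper bounds, we show that the uncertainty left by the first round is
concentrated at few places on circles of crossing cuts, and we reduce it further
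by querying a spectral sketch on averages of cuts.
\end{abstract}

\section{Introduction}

A cut sparsifier \cite{BK96,BSS12} describes all the cuts of a weighted
$n$-vertex graph, within factor $1+\eps$, in $\tO(n/\eps^2)$ bits. Andoni,
Krauthgamer and Woodruff \cite{AKW14} (see also \cite{ACK16}) asked whether the
quadratic dependence on $1/\eps$ is needed, and found that the answer depends on
the guarantee. A sketch that is correct \emph{for all} cuts at once has size
$\tTh(n/\eps^2)$. A sketch that is correct \emph{for each} fixed cut with high
probability has size $\tTh(n/\eps)$. Their application of the smaller sketch was
a protocol for the global minimum cut of a graph whose edges are spread over
servers, with one message of $\tO(n/\eps)$ bits from each server.

That application is now well understood. The ``for each'' bound was extended to
Laplacian quadratic forms \cite{JS18,CGP18}. Ding et al.\ \cite{DGL25} obtained
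an $\tO(n/\eps)$-space algorithm for minimum cut in one pass over a stream of
insertions. They also proved that $\Omega(n/\eps)$ bits are necessary, and that
deterministic algorithms need $\Omega(n/\eps^2)$ bits when $\eps\ge n^{-1/4}$.
Liu, Nguyen, Shah and Woodruff \cite{LNSW26} recently extended the upper bound
to streams with deletions.

A better dependence on $\eps$ therefore requires a second look at the graph. In
simple unweighted graphs, a second pass removes the dependence entirely
\cite{RSW18,AD21}. In weighted graphs, Mukhopadhyay and Nanongkai \cite{MN20}
remove it with $O(\log n)$ passes and $\tO(n)$ space, and Kenneth-Mordoch and
Krauthgamer \cite{KK25} with $r+2$ passes and $\tO(rn^{1+1/r})$ space. For two
passes over a weighted graph, we know of no published algorithm that improves on
one pass, and of no published lower bound that grows with $1/\eps$. We determine
how much accuracy the second look provides.

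\subsection{Our Contribution}

The input is a graph $G=(V,w)$ with nonnegative integer weights of total
$n^{O(1)}$. We write $w(A,B)$ for the weight between two vertex sets,
$\delta(A)=w(A,V\setminus A)$, and $\lambda$ for the minimum of $\delta(A)$ over
$\emptyset\ne A\subsetneq V$. The task is to report a cut $A$ and a number
$\hat\lambda$ with $\delta(A)\le\hat\lambda\le(1+\eps)\lambda$. A randomized
algorithm must succeed with probability $2/3$. Tildes hide factors
polylogarithmic in $n$, and logarithms are binary.

We consider two models. In the \emph{streaming} model, weighted edges are
inserted in an arbitrary order, the weights of repeated pairs add up, and the
cost is the number of bits retained between items. In the \emph{server} model,
the edges are divided among up to $n^{O(1)}$ servers. In a round, each server
sends one message to a coordinator, who may broadcast a reply. The cost is the
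largest number of bits sent and received by one server. As is usual for
sketches, local computation is not charged.

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1/2]$, the cost of $(1+\eps)$-approximate minimum cut in
two passes, and likewise in two rounds, is
$\tTh(n\cdot\min\{\eps^{-1/5},\sqrt n\})$ bits for randomized algorithms and
$\tTh(n\cdot\min\{\eps^{-1/4},\sqrt n\})$ bits for deterministic algorithms.
\end{theorem}

\paragraph{Lower Bounds.}
The cost of two rounds is polynomial in $1/\eps$ until it levels off, which
happens at $\eps\approx n^{-5/2}$ with randomness and at $\eps\approx n^{-2}$
without. The gap between ``for each'' and ``for all'' also survives the second
round. The bounds hold if only the value or only the cut is required, if no pair
of vertices is listed twice, and with only $O(\log n)$ servers.

\paragraph{Upper Bounds.}
A second round replaces $1/\eps$ by its fifth root. For example, at $\eps=1/n$
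one round needs $\Omega(n^2)$ bits, while two rounds need only $\tO(n^{6/5})$.
Without randomness, the factor $1/\eps^2$ is replaced by its eighth root.

The hard instances have integer weights and $\lambda<1/\eps$, so the theorem can
also be read as a statement about multigraphs. Computing an edge connectivity
that is promised to be at most $k$ costs $\tTh(n\min\{k^{1/5},\sqrt n\})$ bits
in two passes, and $\tTh(n\min\{k^{1/4},\sqrt n\})$ bits deterministically. Our
algorithms do not handle deletions, and we leave that case open.

\subsection{Techniques}

Fix a budget of about $s$ bits per vertex. A one-round sketch then has relative
error $\gamma=1/s$ in the ``for each'' sense and $\gamma=1/\sqrt s$ in the ``for
all'' sense. We explain why the answer is $\eps\approx\gamma^2/s^3$, ignoring
logarithms.

\paragraph{Lower Bounds.}
The basic instance has $s^2$ vertices. It is a cycle of heavy links, of which
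$s$ are called rows and $s^2$ are called columns. The stream opens with light
chords, of total weight $s^3$, that encode an $s\times s^2$ bit matrix $x$.
Cutting row $i$ and column $j$ reveals $x_{ij}$. The rest of the stream makes
one such cut the minimum, but in a way that one pass cannot locate. The
algorithm therefore meets $x$ for the second time without knowing which bit it
needs. This is a familiar plan for two-pass lower bounds (see, e.g.,
\cite{AR20}). Here the difficulty is to carry it out with the least possible
weight.

The two lower bounds of \cite{AKW14} suggest that hiding a discount of size $g$
takes edges of total weight $g/\gamma$. Allowing each column a hidden discount
of $s^3$ would be too expensive. We instead discount every dyadic interval that
contains the chosen column, in proportion to its length. This takes chords of
weight $s^3/\gamma$. Chords, however, make it cheaper to cut two neighboring
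links. To overcome this, the chosen row receives a hidden discount of
$s^3/\gamma$, built inside its own link. The links then weigh $s^3/\gamma^2$.

\paragraph{Upper Bounds.}
The first pass stores $ns$ edges exactly and sketches the remainder, in which
every vertex spreads its weight over at least $s$ neighbors. This leaves
candidate cuts that are within about $\gamma\lambda$ of the minimum. Candidates
are numerous only if they cross, and crossing near-minimum cuts form circles
whose chords are light \cite{DKL76,Ben95}. We show that a link of such a circle
can carry much sketched weight only if about $s$ vertices sit next to it. So
there are only $n/s$ \emph{uncertain} links, and the second pass can spend $s^2$
counters on each.

The cuts of a circle form a matrix that is determined by its border and by the
chords. A summary of the chords with $k$ counters reduces the error by a factor
of $k$. The hard part of the matrix pairs uncertain rows with many certain
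columns, and here we use the sketch a second time. The average of the indicator
vectors of $s$ cuts changes by only $1/s$ across each uncertain link, so its
Laplacian energy is small. A spectral sketch estimates this energy within
$\gamma^2\lambda$. These estimates confine the minimum to a few entries per
column and to rectangles whose chords weigh $\gamma^2\lambda$. Each rectangle
has $s$ uncertain rows and can afford $s^3$ counters.

The lower bounds are Theorems~\ref{thm:randLB} and~\ref{thm:detLB}, and the
algorithm is given in Theorem~\ref{thm:upper}.

\section{Lower Bounds}\label{sec:LB}

\begin{theorem}\label{thm:randLB}
A randomized two-pass algorithm that reports a cut of weight at most
$(1+\eps)\lambda$, or a number in $[\lambda,(1+\eps)\lambda]$, needs
$\tOm(n\min\{\eps^{-1/5},\sqrt n\})$ bits.
\end{theorem}

\begin{theorem}\label{thm:detLB}
A deterministic two-pass algorithm for either task needs
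$\tOm(n\min\{\eps^{-1/4},\sqrt n\})$ bits.
\end{theorem}

Let $K$ be a large constant, let $n$ be large, and let $s$ be a power of $4$
with $\log^3 n\le s\le\sqrt{n/(K\log n)}$. Put
$m=\lfloor n/(Ks^2\log n)\rfloor$. We prove a bound of $\tOm(ms^3)=\tOm(ns)$
bits for exact answers on graphs with $\lambda\le Ks^5\log n$ in the randomized
case, and $\lambda\le Ks^4\log n$ in the deterministic case. The theorems follow
by taking the largest $s$ for which this bound on $\lambda$ is below $1/\eps$,
since an approximate answer then yields an exact one. If there is no such $s$,
then $1/\eps$ is polylogarithmic, and the $\Omega(n)$ communication bound for
connectivity \cite{HRR98} suffices.

The hard streams consist of $O(\log n)$ segments, and the proofs use the memory
only at the ends of segments. They therefore apply to servers too. Give each
segment to a server, and regard the list of messages sent so far as the memory.

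\subsection{From hidden pointers to minimum cuts}

Let $N=2^L$ with $2\le N\le s^2$. A \emph{cell} is a triple
$z=(c,i,j)\in[m]\times[s]\times[N]$, consisting of a cycle, a row and a column.
For each \emph{level} $\ell=0,\ldots,L$ we partition the cells into equal
\emph{slots}. A slot of level $0$ fixes $c$ and $i$. A slot of level $\ell\ge1$
fixes $c$ and restricts $j$ to a dyadic interval of length $N/2^\ell$. Each
cycle thus has $t_0=s$ slots of level $0$ and $t_\ell=2^\ell$ slots of level
$\ell\ge1$.

For each $c$ and $\ell$, fix a bipartite graph $B_{c,\ell}$ whose left vertices
are divided among the corresponding $t_\ell$ slots. An edge belongs to the slot
of its left endpoint. At level $0$, we require that each right vertex be
adjacent to exactly one slot. Fix also positive integers $\omega$ and
$g_\ell\le sN/2^\ell$.

The \emph{data} $Y$ assigns a sign $\pm1$ to every edge of these graphs. A
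\emph{test} assigns a value $\sigma_v\in\{-1,0,1\}$ to every vertex and an
integer $\theta_a$ to every slot. Define
\[
 \score(a)=\sum_{uv\text{ belongs to }a}\sigma_u\sigma_vY_{uv}-\theta_a .
\]
The data and the test \emph{point at} a cell $z$ if every slot containing $z$
has score $0$, and every other slot of level $\ell$ has score at most $-g_\ell$.

An edge is \emph{touched} if $\sigma$ is nonzero on at least one of its
endpoints. The test has \emph{overhead} $\omega$ if each slot of level $0$ has
at most $\omega g_0$ touched edges, each $B_{c,\ell}$ has at most
$\omega g_\ell t_\ell$ touched edges, and $|\theta_a|\le\omega g_\ell$ for every
slot $a$ of level $\ell$.

\begin{lemma}\label{lem:reduction}
Given one bit $x_z$ per cell, data $Y$, and a test of overhead $\omega$, one can
build a stream with the following properties.
\begin{enumerate}
\item It has $L+3$ segments. The first depends only on $x$, each of the next
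$L+1$ only on the data of one level, and the last only on the test.
\item It has $O(ms+mN+\sum_{c,\ell}|V(B_{c,\ell})|)$ vertices and lists no pair
twice.
\item If the data and the test point at $z$, then $\lambda=O(\omega^2sNL)$, and
$x_z$ is determined by $z$ together with either $\lambda$ or a minimum cut.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $\sigma$ takes values in $\{0,1\}$. To arrange this, replace
each vertex $v$ by $v^+$ and $v^-$, give $u^\alpha v^\beta$ the sign
$\alpha\beta Y_{uv}$, and assign the value $1$ exactly to the vertices
$v^{\sigma_v}$ with $\sigma_v\neq 0$. This multiplies the overhead by at most
$4$, which we absorb into $\omega$. Set
\[
 D=200L\omega sN,\qquad Z=44\omega D,\qquad
 \Lambda_0=\Big\lceil\frac{10D}{g_0}\Big\rceil,\qquad
 \Lambda_\ell=\Big\lceil\frac{11sN}{2^\ell g_\ell}\Big\rceil\quad(\ell\ge1).
\]
Then $\Lambda_0g_0\in[10D,11D]$, and
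$2^\ell\Lambda_\ell g_\ell\in[11sN,12sN]$ for $\ell\ge1$.

We use two devices. To \emph{tie} two vertices is to join them by an edge of
weight $3Z$. We will exhibit a lighter cut, so ties may be contracted. For
$|p|\le P$, the \emph{triangle} $\Delta(u,v,o;P,p)$ has weight $P-p$ on $uv$ and
weight $P+p$ on each of $uo$ and $vo$. Loops are discarded. Its total weight is
at most $4P$. If $\xi_u,\xi_v\in\{0,1\}$ indicate whether a cut separates $u,v$
from $o$, the triangle contributes
\begin{equation}\label{eq:triangle}
 2P\max\{\xi_u,\xi_v\}+2p\,\xi_u\xi_v .
\end{equation}

We first build a graph for an arbitrary array $X$ with one entry in $\{0,1,2\}$
per cell. It has one part for each cycle $c$, and the parts share only a vertex
$h_0$. We describe one part and omit $c$. It has hubs
$h_0,h_1,\ldots,h_{s+N}=h_0$. Row $i$ is the \emph{link} $h_{i-1}h_i$, and
column $j$ is the link $h_{s+j-1}h_{s+j}$. The cut
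$A_{ij}=\{h_i,\ldots,h_{s+j-1}\}$ crosses exactly these two links. It contains
$h_s$ and not $h_0$. Every edge below that is not in a triangle goes into the
last segment.

\emph{The array.} Let $p_{ij}=X_{ij}-X_{i+1,j}-X_{i,j-1}+X_{i+1,j-1}$, where
entries out of range are $0$. Add $\Delta(h_i,h_{s+j-1},h_0;4,p_{ij})$ for all
$i,j$. These triangles weigh at most $16sN$. By \eqref{eq:triangle} and
telescoping, they contribute $\phi(i,j)+2X_{ij}$ to $A_{ij}$, where
$\phi(i,j)=8\big(sN-(i-1)(N-j)\big)$.

\emph{The rows.} For every edge $uv$ in the slot $a$ of row $i$, add
$\Delta(u,v,h_{i-1};\Lambda_0,-\Lambda_0Y_{uv})$. Tie the left and right
vertices of this slot to $h_i$ if their value is $1$, and to $h_{i-1}$
otherwise. After contraction, all this weight lies on the link. If the slot has
$\tau$ touched edges, add further weight $Z-2\Lambda_0\tau+2\Lambda_0\theta_a$
to the link. This is nonnegative because $Z\ge4\Lambda_0\omega g_0$. The link
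now weighs $Z-2\Lambda_0\score(a)$.

\emph{The columns.} For $\ell\ge1$, make two copies $u',u''$ of each left vertex
$u$ of $B_{c,\ell}$. For every edge $uv$, add
\[
 \Delta(u',v,h_0;\Lambda_\ell,-\Lambda_\ell Y_{uv})
 \quad\text{and}\quad
 \Delta(u'',v,h_0;\Lambda_\ell,\Lambda_\ell Y_{uv}).
\]
If $\sigma_u=1$ and the slot of $u$ is the interval $[j_1,j_2]$, tie $u'$ to
$h_{s+j_1-1}$ and $u''$ to $h_{s+j_2}$. Then, for the cut $A_{ij}$, the
difference $\xi_{u'}-\xi_{u''}$ indicates whether $j\in[j_1,j_2]$. Tie the right
vertices of value $1$ to $h_s$, and tie all remaining vertices to $h_0$.

The triangles of untouched edges vanish on contraction. The others weigh at most
$8\Lambda_\ell\omega g_\ell2^\ell\le96\omega sN$ per level. Let $a_\ell(j)$ be
the slot of level $\ell$ that contains column $j$. The triangles contribute to
$A_{ij}$ the amount
\[
 \psi(j)-2\sum_{\ell\ge1}\Lambda_\ell\score(a_\ell(j)),
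\]
where $\psi(j)$ collects the first terms of \eqref{eq:triangle} and the
thresholds. Thus $\psi$ depends only on the test, and
$|\psi(j)|\le48L\omega sN+24\omega sN\le D$. Give column $j$ a link of weight
$Z+10D-\psi(j)$.

\emph{The minimum cut.} Suppose the data and the test point at $z=(c,i^*,j^*)$.
The link of this row weighs $Z$, every other row weighs at least $Z+20D$, and
every column weighs between $Z+9D$ and $Z+11D$. The array and column triangles
weigh at most $D$ in each contracted part. So each cut $A_{i^*j}$ of part $c$
weighs at most $2Z+12D<3Z$. Any other cut crosses at least four links, or
another row and a second link, or two columns. In each case it weighs at least
$2Z+18D$. Finally,
\[
 \delta(A_{i^*j})=2Z+10D+\phi(i^*,j)+2X_{i^*j}
   -2\sum_{\ell\ge1}\Lambda_\ell\score(a_\ell(j)).
\]
For $j\ne j^*$, let $\ell$ be the first level that separates $j$ from $j^*$, so
that $|j-j^*|<2N/2^\ell$. Moving from $j^*$ to $j$ increases the last term by at
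least $22sN/2^\ell$, and decreases the others by at most
$16sN/2^\ell+4\le20sN/2^\ell$. Hence the minimum cut weighs $\mu_z+2X_z$, where
$\mu_z=2Z+10D+\phi(i^*,j^*)$.

Now take two copies of this graph, one with $X=2x$ and one with $X\equiv1$, and
identify their vertices $h_0$. If $x_z=0$, the minimum cut lies in the first
copy and weighs $\mu_z$. If $x_z=1$, it lies in the second and weighs $\mu_z+2$.

To avoid repeated pairs, merge parallel edges within each segment. Then replace
each edge of the last segment by a path through a new vertex, consisting of an
edge of the same weight and a tie. Distinct earlier segments already use
disjoint pairs.
\end{proof}

In both applications the graph has $O(ms^2\log n)$ vertices. We bring the number
to exactly $n$ by tying extra vertices to $h_0$.

\subsection{The randomized lower bound}

We now prove Theorem~\ref{thm:randLB}. Each slot will test a single edge, as in
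the ``for each'' lower bound of \cite{AKW14}. Let $\alpha=2^{-12}$ and
$N=\alpha s^2$, and suppose an algorithm uses $S\le\alpha msN$ bits.

\paragraph{The distribution.}
At level $0$, each slot has its own copy of $K_{s,s}$, and we put $b_0=s$. For
$\ell\ge1$, put $b_\ell=\min\{s,s^2/t_\ell\}$. Let $B_{c,\ell}$ consist of
$s^2/(t_\ell b_\ell)$ disjoint complete bipartite graphs, each with $s$ right
vertices and with $b_\ell$ left vertices for every slot. Every $B_{c,\ell}$ has
$O(s^2)$ vertices and exactly $s^3$ edges. A \emph{bundle} is the set of
$b_\ell$ edges of one slot at one right vertex.

Choose $x$, $Y$ and the cell $z$ independently and uniformly. Pick one uniform
right vertex for each slot of level $0$, and one for each $B_{c,\ell}$ with
$\ell\ge1$. Give these vertices the value $1$. Every slot $a$ now has exactly
one bundle at a picked vertex. Choose a uniform edge $e_a$ in it, and give its
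left endpoint the value $Y_{e_a}$ if $z\in a$, and $-Y_{e_a}$ otherwise. All
other values are $0$, and all thresholds are $1$.

The data and this test point at $z$ with $g_\ell=1$. The overhead is
$\omega=2s$, so Lemma~\ref{lem:reduction} gives $\lambda=O(s^5\log n)$. Fix the
algorithm's coins so that it succeeds with probability at least $2/3$ on this
distribution.

For comparison, the \emph{null} experiment is the same except that every slot
uses the value $-Y_{e_a}$. In the null experiment, $z$ is independent of the
stream. Let $\Pi=(\Pi_1,\Pi_2,\Pi_3,\Pi_4)$ be the memory after $x$, after the
data, and after the test in the first pass, and after $x$ in the second pass.

\begin{claim}\label{cl:null}
The distributions of $(x,\Pi,z)$ in the two experiments are within total
variation distance $3\sqrt\alpha$.
\end{claim}

We first derive the theorem. In the real experiment, $x$ is independent of
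$(Y,\text{test},z)$. Fixing $\Pi$ imposes one condition on $x$ and a separate
condition on $(Y,\text{test})$, so this independence persists given $\Pi$. The
output is a function of $(\Pi_4,Y,\text{test})$, and with $z$ it yields $x_z$
with probability at least $2/3$. Hence the best guess $f(\Pi,z)$ for $x_z$ is
also correct with probability at least $2/3$.

In the null experiment, $z$ is uniform and independent of $(x,\Pi)$. Since the
bits of $x$ are independent, $I(x_z;\Pi\mid z)\le4S/(msN)\le4\alpha$. By
Pinsker's inequality, $f$ is correct with probability at most
$1/2+\sqrt{2\alpha}$. The claim now gives
$2/3\le1/2+\sqrt{2\alpha}+3\sqrt\alpha$, which is false. Thus $S=\Omega(ms^3)$.

\begin{proof}[Proof of Claim~\ref{cl:null}]
Generate the edges $e_a$ as follows. Choose a uniform representative in every
bundle, and let $\pi$ be the set of representatives. A slot that does not
contain $z$ uses the representative of its bundle. The $L+1$ slots that contain
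$z$ use fresh uniform edges of their bundles, and we call this set of edges $U$.

Let $J$ consist of $z$, the picked right vertices and $U$. Let
$Q=(x,\pi,Y_\pi,\Pi_2)$. Then $J$ is independent of $(Y,Q)$, and every edge lies
in $U$ with probability $1/(ms^3)$. As $(x,\pi)$ is independent of $Y$,
\[
 \frac{I(Y;Q)}{ms^3}\le\frac{S+|\pi|}{ms^3}
 =\frac{S}{ms^3}+\sum_{\ell=0}^L\frac1{b_\ell}
 \le\alpha+\frac{L+1}{s}+\frac{2N}{s^2}\le4\alpha .
\]
We use the argument of Shearer's inequality. Order the edges. The signs are
independent, so for each fixed $U$ the chain rule gives
$I(Y_U;Q)\le\sum_{e\in U}I(Y_e;Q\mid Y_{<e})$. Averaging over $J$ yields
$I(Y_U;Q\mid J)\le I(Y;Q)/(ms^3)\le4\alpha$.

By Pinsker's inequality, replacing $Y_U$ by fresh uniform signs moves the
distribution of $(Q,J,Y_U)$ by at most $\sqrt{2\alpha}$. So $(Q,J,Y_U)$ and
$(Q,J,-Y_U)$ are within distance $2\sqrt{2\alpha}\le3\sqrt\alpha$. In the real
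experiment, the test is a function of $(Q,J,Y_U)$, and hence so is $(x,\Pi,z)$.
The same function applied to $(Q,J,-Y_U)$ gives the null experiment.
\end{proof}

\subsection{The deterministic lower bound}

We now prove Theorem~\ref{thm:detLB}. Against a deterministic algorithm, the
test can be chosen after the memory state is known. As in the ``for all'' lower
bound of \cite{AKW14}, this lets us align deviations of order $\sqrt s$ at many
vertices.

Let $k=\Theta(\log n)$ be a power of two, with a large implied constant, and let
$N=s^2/k$. A slot of level $\ell$ has $r=s^2/t_\ell\ge k$ left vertices, split
into $k$ equal classes. There are $k$ classes of $s$ right vertices, and left
class $h$ is completely joined to right class $h$. At level $0$ each slot has
its own right vertices. At the other levels, the slots of a cycle share them.

The data of a slot is a block of $rs$ signs. We restrict it to a code
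$\mathcal C_\ell$ with distance at least $rs/4$ and
$\log|\mathcal C_\ell|\ge rs/6$, which exists by the Gilbert--Varshamov bound.
Set $g_\ell=r\sqrt s/4\le sN/2^\ell$ and $\omega=4\sqrt s$. Every test with
$|\theta_a|\le rs$ has overhead $\omega$, so Lemma~\ref{lem:reduction} gives
$\lambda=O(s^4\log n)$. Suppose the algorithm uses $S\le ms^3/(100\log n)$ bits,
as otherwise we are done.

\begin{lemma}\label{lem:isolate}
Let $\mathcal Y$ contain at least a $2^{-S}$ fraction of the allowed data for
level $\ell$. There is a test for this level, with $|\theta_a|\le rs$, under
which all but a $1/(2L+2)$ fraction of the slots $a$ are \emph{reachable}. This
means that some member of $\mathcal Y$ gives $a$ the score $0$ and gives every
other slot of the level a score of at most $-g_\ell$.
\end{lemma}

We again derive the theorem first. Fix the most common memory state after $x$ in
the first pass. Starting from it, fix the most common state after level $0$,
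then after level $1$, and so on. This gives a set $\mathcal X$ of arrays and
sets $\mathcal Y_0,\ldots,\mathcal Y_L$ of data, each of density at least
$2^{-S}$. Choose the test by applying Lemma~\ref{lem:isolate} to every level.
The first pass ends in the same state for all inputs in
$\mathcal X\times\prod_\ell\mathcal Y_\ell$. Fix also the most common state
after $x$ in the second pass. This leaves a set $\mathcal X'$ of at least
$2^{msN-2S}$ arrays.

For at least half of the cells $z$, all $L+1$ slots containing $z$ are
reachable. For such a cell, some data in $\prod_\ell\mathcal Y_\ell$ points at
$z$ under our test. With this data the output is the same for all
$x\in\mathcal X'$, so $x_z$ is constant on $\mathcal X'$. Hence
$|\mathcal X'|\le2^{msN/2}$ and $S\ge msN/4=\Omega(ms^3/\log n)$.

\begin{proof}[Proof of Lemma~\ref{lem:isolate}]
There are $T=mt_\ell\le n$ slots, and $Trs=ms^3$. Let $Y$ be uniform in
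$\mathcal Y$. Call a value of its block $Y_a$ \emph{frequent} if it has
probability above $n^{-3}$, and let $p_a$ be the probability that $Y_a$ is
frequent. Then
\[
 T\log|\mathcal C_\ell|-S\le\sum_aH(Y_a)
 \le\sum_a\big(1+3p_a\log n+(1-p_a)\log|\mathcal C_\ell|\big),
\]
so $\sum_ap_a\le7(S+T)/(rs)$.

Draw an independent uniform $Y^{(a)}\in\mathcal Y$ for every slot $a$. Call $a$
\emph{good} if $Y^{(a)}_a\ne Y^{(b)}_a$ for all $b\ne a$. This fails with
probability at most $p_a+Tn^{-3}$. So we can fix a draw in which the fraction of
slots that are not good is at most $7S/(ms^3)+7/s+n^{-2}\le1/(2L+2)$.

Give the right vertices independent uniform signs. For a left vertex $u$, write
$Y_u\cdot\sigma=\sum_vY_{uv}\sigma_v$. In a good slot $a$, set
$\sigma_u=\sgn(Y^{(a)}_u\cdot\sigma)$, and choose $\theta_a$ so that $Y^{(a)}$
gives $a$ the score $0$. In the other slots, set $\sigma_u=0$ and
$\theta_a=g_\ell$, so that their score is always $-g_\ell$.

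Fix a good slot $a$ and a slot $b\ne a$. Under $Y^{(b)}$, the score of $a$ is
$-W$, where
\[
 W=\sum_{u\text{ in slot }a}\sgn\big(Y^{(a)}_u\cdot\sigma\big)\,
     \big(Y^{(a)}_u-Y^{(b)}_u\big)\cdot\sigma .
\]
By symmetry, $\EX[\sgn(Y_u\cdot\sigma)\sigma_v]=\beta Y_{uv}$ for every neighbor
$v$ of $u$, where $\beta=\EX|Y_u\cdot\sigma|/s\ge1/\sqrt{2s}$ by Khintchine's
inequality. The two blocks differ in at least $rs/4$ places, so
$\EX W\ge\beta rs/2\ge r\sqrt s/3$.

The $k$ classes contribute independent terms to $W$. By the triangle inequality,
each term has subgaussian norm $O(r\sqrt s/k)$. Therefore
$\Pr[W<r\sqrt s/4]\le2e^{-\Omega(k)}\le n^{-3}$. A union bound over $a$ and $b$
gives signs under which every good slot is reachable.
\end{proof}

\section{A Two-Pass Algorithm for Minimum Cut}\label{sec:UB}

For a graph $F$ and $x\in\mathbb R^V$, let
$\en_F(x)=\sum_{uv}w_F(u,v)(x_u-x_v)^2$. A \emph{$\gamma$-sketch} of $F$ reports
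$\en_F(x)$ within factor $1\pm\gamma$. We use two known one-pass constructions.
The first has $\tO(n/\gamma)$ bits and is correct for each fixed $x$ with high
probability (\cite[Lemma~3.2]{DGL25}, amplified by taking medians). The second
is deterministic, has $\tO(n/\gamma^2)$ bits, and is correct for all $x$. They
apply merge-and-reduce to the sparsifiers of \cite{CGP18} and \cite{BSS12},
respectively, so repeated pairs cause no difficulty.

\begin{theorem}\label{thm:upper}
Let $s$ be an integer and $1/s\le\gamma\le1/2000$. Using two passes, two
$\gamma$-sketches and $\tO(ns)$ further bits, one can approximate the minimum
cut within factor $1+O(\gamma^2/s^3)$. If $s\ge\sqrt n$, the factor is $1$. The
algorithm uses no randomness outside the sketches. It also runs in two rounds
with the same cost per server.
\end{theorem}

The upper bounds of Theorem~\ref{thm:main} follow by taking $\gamma=1/s$ and
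$s=\Theta(\min\{\eps^{-1/5},\sqrt n\})$ with the first sketch, or
$\gamma=1/\sqrt s$ and $s=\Theta(\min\{\eps^{-1/4},\sqrt n\})$ with the second.

\subsection{Construction}

We need some notation. Let $T$ be a rooted tree on $V$. Partition its edges into
descending \emph{heavy paths} so that every path of $T$ shares edges with
$O(\log n)$ of them \cite{ST83}. For distinct tree edges $e,f$, let $[e,f]$ be
the vertex set of the middle component of $T-e-f$, and let
$d(e,f)=\delta([e,f])$. Put $[e,e]=\emptyset$.

A \emph{block} is a pair $(R,C)$ of sets of tree edges, called rows and columns.
Each of $R$ and $C$ lies in a single heavy path, and some path of $T$ contains
all of $R$ followed by all of $C$. We order the rows towards the columns and the
columns towards the rows. The \emph{mass} of a block is
$w([\min R,\max R],[\min C,\max C])$.

The next two lemmas use standard ideas and are proved in
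Section~\ref{sec:tools}. The first is the reduction of \cite{Kar00,MN20,GMW21}
in the form we need.

\begin{lemma}\label{lem:blocks}
From a $(1\pm0.01)$-cut sparsifier of a connected graph $G$, one can compute
$O(\log n)$ trees, each with a collection of blocks, such that every tree edge
lies in $O(\log n)$ blocks. Every minimum cut of $G$ either crosses one of the
trees once, or is given by $[e,f]$ for a pair $(e,f)\in R\times C$ in some
block.
\end{lemma}

\begin{lemma}\label{lem:summary}
Given a block $(R,C)$ of mass $\mu$ and an integer $k\ge1$, one deterministic
pass with $\tO(|R|+|C|+k)$ bits yields an estimate in
$[d(i,j),\,d(i,j)+O(\mu/k)]$ for every $(i,j)\in R\times C$. We call this a
\emph{$k$-summary}.
\end{lemma}

\paragraph{First pass.}
Compute a deterministic $(1\pm0.01)$-cut sparsifier. If it is disconnected, we
are done. In parallel, split $G$ as $G_0+G'$, as follows. Add each arriving edge
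to a buffer $G_0$. Whenever the support of $G_0$ has a subgraph of minimum
degree at least $s$, let $b$ be the smallest weight in that subgraph, and move
weight $b$ from each of its edges to $G'$. Keep $G_0$ exactly, and keep two
independent $\gamma$-sketches of $G'$.

The buffer has $O(ns)$ edges. The graph $G'$ is a sum of uniformly weighted
graphs whose nonzero degrees are at least $s$. So its weights satisfy
\begin{equation}\label{eq:spread}
 w'(u,v)\le w'(u,V)/s\qquad\text{for all }u,v .
\end{equation}

\paragraph{Between the passes.}
Let $d'(e,f)$ be the weight of the cut $[e,f]$ in $G'$, and let
$\tilde d'(e,f)$ be its estimate from the first sketch. Adding the exact weight
in $G_0$ gives an estimate $\tilde d(e,f)$ of $d(e,f)$. We perform the following
steps for every tree and for each of the $O(\log n)$ powers of two $q$ between
$1$ and $4w(V,V)$.

\begin{enumerate}
\item \emph{Candidates.} Consider the pairs in blocks with $\tilde d'\le q$. The
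\emph{candidates} are those whose $\tilde d$ is within $4\gamma q$ of the
smallest $\tilde d$ among these pairs.

\item \emph{Panels.} Process each block recursively, stopping when it has no
candidate. Among its rows that contain a candidate, let $i_0$ be the median, and
choose a candidate $(i_0,j_0)$. Declare the pairs in row $i_0$ or column $j_0$
\emph{loose}. Collect the candidates $(i,j)$ with $i<i_0,\ j>j_0$ or with
$i>i_0,\ j<j_0$. If there are any, their rows and columns, together with $i_0$
and $j_0$, form a block that we call a \emph{panel}. Recurse on
$\{i<i_0\}\times\{j<j_0\}$ and on $\{i>i_0\}\times\{j>j_0\}$.

\item \emph{Labels.} Going from the top, split each heavy path greedily into
maximal \emph{runs} of consecutive edges such that $|[e,f]|\le s/2$ for all
$e,f$ in a run. A \emph{side} is the row set or the column set of a panel. A
member $e$ of a side $\rho$ is \emph{inner} for $\rho$ if $\rho$ has members
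both in an earlier run and in a later run. For a run $I$, let $Z_I$ be the set
of its edges that are inner for at least one side. A member $e\in\rho\cap I$ is
labeled
\begin{itemize}
\item \emph{uncertain}, if it is inner for $\rho$ and is the first, second or
last element of $Z_I$;
\item \emph{exceptional}, if it is not inner for $\rho$ and is the first, second
or last element of $\rho\cap I$;
\item \emph{certain}, otherwise.
\end{itemize}
\end{enumerate}

\paragraph{Second pass.}
To \emph{count} a cut is to compute its exact weight with one counter. For each
tree, count the cuts that cross it once, and count a pair that minimizes
$\tilde d$ among those with $\tilde d'=0$, if there are any. Count all loose
pairs. In each panel, count the pairs that have an exceptional member. Then, if
the panel has $\nu$ uncertain members, apply the first applicable case.

\begin{enumerate}
\item[(a)] If $s\ge\sqrt n$, count all pairs that have an uncertain member.
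\item[(b)] If $\nu\ge s^2$, compute an $s^4$-summary of the panel.
\item[(c)] Otherwise, count the pairs with two uncertain members. Apply the
following procedure, and apply it again with rows and columns exchanged.
\end{enumerate}

Let $C^\circ$ be the set of certain columns. Split the uncertain rows into
consecutive groups $R_1,\ldots,R_t$ of exactly $s$ rows. Fewer than $s$ rows
are left over, and we count all their pairs. For $g\in[t]$ and $j\in C^\circ$,
define
\[
 x_{g,j}=\frac1s\sum_{i\in R_g}\one_{[i,j]},
\]
and estimate $\en_G(x_{g,j})$ using $G_0$ and the second sketch. (This is done
before the pass begins.) Put
\[
 \eta=24\gamma q,\qquad \zeta=9\gamma\eta .
\]
Call $j\in C^\circ$ \emph{promising} for $g$ if its estimate is within $2\zeta$
of the smallest estimate for $g$. Let $a(j)$ be the first group with a promising
column $\ge j$, or $t+1$ if there is none. Let $b(j)$ be the last group with a
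promising column $\le j$, or $0$ if there is none.

For every $j\in C^\circ$, count its pairs with the groups $a(j)-1$, $a(j)$,
$b(j)$ and $b(j)+1$, where these exist. For every $g$, compute an $s^3$-summary
of $(R_g,C_g)$, where $C_g=\{j\in C^\circ: a(j)<g<b(j)\}$.

\paragraph{Output.}
Among all counted and summarized cuts, report one of least estimate, together
with that estimate.

\subsection{Size Analysis}

Fix any tree and any $q$. The recursion that forms panels has depth $O(\log n)$,
and the subproblems of one block at one depth have disjoint rows and disjoint
columns. Hence there are $O(n\log^2n)$ loose pairs, and each tree edge lies in
$O(\log^2n)$ panels. Writing $h$ for the number of members of a panel, we get
$\sum h=\tO(n)$.

Consider a run that is not last on its heavy path. More than $s/2$ vertices lie
between its first edge and the first edge of the next run. On one heavy path
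these vertex sets are disjoint, and they lie below the top edge of the path. A
vertex lies below $O(\log n)$ top edges, so there are $O(n\log n/s)$ such runs.
Only these runs have $Z_I\ne\emptyset$, and each has at most three edges that
are ever labeled uncertain. Thus $\sum\nu=\tO(n/s)$.

A side has at most six exceptional members, because its members that are not
inner lie in its first or last run. They cost $O(h)$ counters. Case (a) costs
$n\nu\le s^2\nu$ counters. Case (b) costs $\tO(h+s^4)\le\tO(h+s^2\nu)$ bits. In
case (c) we have $t\le\nu/s<s$. The counters number $\nu^2+O(sh)$, and the
summaries take $\tO(t(h+s^3))$ bits. So every panel costs $\tO(sh+s^2\nu)$ bits,
and the total is $\tO(ns)$. This also covers the descriptions of the trees and
of the cuts to be measured.

In the server model, each server runs both passes on its own edges, and the
coordinator broadcasts these descriptions in between. Sparsifiers, sketch
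estimates and counters can be added across servers. Inequality \eqref{eq:spread}
is preserved under sums, and the error of a summary is linear in the mass. So
the analysis below applies unchanged.

\subsection{Accuracy Guarantee}

The first sketch receives polynomially many queries, determined by the
sparsifier. The second also receives polynomially many, determined by the
sparsifier, $G_0$ and the first sketch. We may therefore assume that all answers
are correct.

No estimate from the second pass is below the weight of its cut. So it suffices
to show that one minimum cut receives a good estimate. Fix a minimum cut and the
tree given by Lemma~\ref{lem:blocks}. If the cut crosses this tree once, it is
counted. Otherwise it is a pair $(i^*,j^*)$ in a block. If $d'(i^*,j^*)=0$, then
some minimum cut is counted, because $\tilde d=d$ on all pairs with
$\tilde d'=0$.

In the remaining case, fix $q$ with $q/2<\tilde d'(i^*,j^*)\le q$. Then
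$q/4<d'(i^*,j^*)\le\lambda$. Every pair with $\tilde d'\le q$ has $d'\le2q$ and
$|\tilde d-d|\le2\gamma q$. Define the \emph{excess}
$\ex(e,f)=d(e,f)-\lambda\ge0$. It follows that $(i^*,j^*)$ is a candidate, and
that
\begin{equation}\label{eq:cand}
 \text{every candidate has }\ \ex\le8\gamma q=\eta/3\ \text{ and }\ d'\le2q .
\end{equation}
Every candidate is loose or belongs to a panel. Loose pairs are counted, so we
assume that $(i^*,j^*)$ belongs to a panel.

\paragraph{Rings.}
Let $e_1,\ldots,e_k$ be edges in order along a path of $T$. The sets
$[e_1,e_2],\ldots,[e_{k-1},e_k]$ and $V\setminus[e_1,e_k]$ partition $V$. We
call them \emph{atoms} and arrange them in a circle, with consecutive atoms
meeting at one of the $e_i$. An \emph{arc} is a union of consecutive atoms. Two
pairs \emph{cross} if their four members are distinct and alternate around the
circle. They then divide it into four arcs $A_1,A_2,A_3,A_4$, and
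\begin{equation}\label{eq:four}
\begin{aligned}
 \delta(A_1\cup A_2)+\delta(A_2\cup A_3)
  &=\delta(A_2)+\delta(A_4)+2w(A_1,A_3)\\
  &=\delta(A_1)+\delta(A_3)+2w(A_2,A_4).
\end{aligned}
\end{equation}
Suppose the two crossing pairs have total excess $\beta$. Then each of the four
other pairs among their members has excess at most $\beta$, and opposite arcs
are joined by weight at most $\beta/2$. For rows $i\le i'$ and columns $j\le j'$
of a block, \eqref{eq:four} gives the Monge identity
\begin{equation}\label{eq:monge}
 d(i,j')+d(i',j)=d(i,j)+d(i',j')+2w([i,i'],[j,j']).
\end{equation}

A \emph{$\beta$-ring} is a set of edges on a path of $T$ in which every pair has
excess at most $\beta$. We use two facts about it.
\begin{enumerate}
\item[(R1)] Two disjoint arcs of a $\beta$-ring that have no common end are
joined by weight at most $\beta$.
\item[(R2)] Let $(e,f)$ have excess at most $\beta'$, lie on a common path with
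a $\beta$-ring $\rho$, and cross a pair of $\rho$. Then
$\ex(e,y)\le\beta+\beta'$ for every $y\in\rho\setminus\{e\}$.
\end{enumerate}
The first is immediate from \eqref{eq:four}. For the second, we may assume
$y\ne f$. One member $y'$ of the crossed pair lies on the opposite side of
$(e,f)$ from $y$. Then $(y,y')$ crosses $(e,f)$, and \eqref{eq:four} applies.

For a member $e$ of a panel, let $\kappa(e)$ be the weight in $G'$ between the
two atoms of the panel that meet at $e$. A \emph{chord} is an edge between
distinct atoms that are not adjacent.

\begin{lemma}\label{lem:panel}
The members of a panel form an $\eta$-ring. For any two members $e,f$, the
chords crossing the cut $[e,f]$ weigh at most $2\eta$. Consequently,
$\kappa(e)+\kappa(f)\le d'(e,f)\le\kappa(e)+\kappa(f)+2\eta$ and
$\kappa(e)\le2q$.
\end{lemma}

\begin{proof}
Each collected candidate $(i,j)$ crosses $(i_0,j_0)$. By \eqref{eq:cand} and
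\eqref{eq:four}, the set $\{i,j,i_0,j_0\}$ is a $(2\eta/3)$-ring. Applying (R2)
to this ring and to any other collected candidate proves the first statement.

Let the atoms on the two sides of the cut be $A_1,\ldots,A_k$ and
$B_1,\ldots,B_l$, in circular order. A panel has at least four members, so
$k+l\ge4$. If $k,l\ge2$, a crossing chord joins $A_1\cup\dots\cup A_{k-1}$ to
$B_1\cup\dots\cup B_{l-1}$, or joins $A_2\cup\dots\cup A_k$ to
$B_2\cup\dots\cup B_l$. If $k=1$, it joins $A_1$ to $B_2\cup\dots\cup B_{l-1}$,
and the case $l=1$ is symmetric. Now (R1) gives the bound $2\eta$.

The other edges of the cut join the two atoms at $e$ or the two atoms at $f$.
Finally, every member belongs to a candidate inside the panel, so $\kappa\le2q$
by \eqref{eq:cand}.
\end{proof}

The next lemma justifies the labels. Its proof combines different panels, which
is what allowed us to bound the uncertain members over all panels together.

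\begin{lemma}\label{lem:certain}
A certain member $e$ of a panel has $\kappa(e)\le6\eta$.
\end{lemma}

\begin{proof}
Let $\rho$ be the side and $I$ the run that contain $e$. In this proof, edges
are ordered along the heavy path. We claim that there are $e_1<e_2<e<e_3$ in $I$
such that $\rho\cup\{e_1,e_2,e_3\}$ is a $2\eta$-ring.

If $e$ is not inner for $\rho$, we can take them from $\rho$. Otherwise take
them from $Z_I$. Let $f\ne f'$ be elements of $Z_I$ that are inner for sides
$\rho_f$ and $\rho_{f'}$. Say $f<f'$, the other case being symmetric. Choose
$y\in\rho_f$ in a later run and $y'\in\rho_{f'}$ in an earlier run. Then $(f,y)$
crosses $(y',f')$. By (R2), $f$ has excess at most $2\eta$ with every other
element of $\rho_{f'}$, including $f'$. Apply this to all
$f\in\{e_1,e_2,e_3\}$ and $f'\in\{e_1,e_2,e,e_3\}$, with $\rho_e=\rho$. The
claim follows.

Let $A=[e_2,e]$ and $U=[e_1,e_3]$. Since $|U|\le s/2$, inequality
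\eqref{eq:spread} shows that every vertex sends at least half of its weight in
$G'$ outside $U$. By (R1),
\[
 \sum_{u\in A}w'(u,V)\le2w(A,V\setminus U)\le4\eta .
\]
The first and last members of $\rho$ are exceptional, so $e$ has neighbors
$e^-<e<e^+$ in $\rho$, and $\kappa(e)=w'([e^-,e],[e,e^+])$. The edges counted
here that have an endpoint in $A$ weigh at most $4\eta$. Any others exist only
if $e^-<e_2$, and they join $[e^-,e_2]$ to $[e,e^+]$. By (R1) they weigh at most
$2\eta$.
\end{proof}

A pair of certain members therefore has $d'\le14\eta=336\gamma q<q/4$. So $i^*$
and $j^*$ are not both certain. If either is exceptional, the cut is counted.
Otherwise one of them is uncertain, and in case (a) the cut is again counted.
This proves the theorem for $s\ge\sqrt n$.

In case (b), the panel has mass at most $\eta$ by (R1). The error is
$O(\eta/s^4)$, which is $O(\gamma^2q/s^3)$ because $\gamma\ge1/s$.

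\paragraph{Averaged cuts.}
In case (c), the cut is counted if both members are uncertain. By symmetry, it
remains to treat $i^*\in R_{g^*}$ and $j^*\in C^\circ$ for some group $g^*$.
Write $\bar d(g,j)=\frac1s\sum_{i\in R_g}d(i,j)$.

\begin{lemma}\label{lem:ramp}
For every group $g$, each minimizer of $\bar d(g,\cdot)$ over $C^\circ$ is
promising, and each promising column is within $4\zeta$ of the minimum.
\end{lemma}

\begin{proof}
Since $\en_G$ is a quadratic form and $x_{g,j}$ is the mean of the vectors
$\one_{[i,j]}$,
\[
 \bar d(g,j)=\en_G(x_{g,j})+\frac1s\sum_{i\in R_g}\en_G(\one_{[i,j]}-x_{g,j}).
\]
The differences $\one_{[i,j]}-\one_{[i',j]}$ do not depend on $j$, so neither
does the last sum. It therefore suffices to show that $\en_G(x_{g,j})$ is
estimated within $\pm\zeta$.

The vector $x_{g,j}$ is constant on atoms. Between adjacent atoms it changes by
$1/s$ at a member of $R_g$, by $1$ at $j$, and by $0$ elsewhere. By convexity,
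the chords contribute at most their average contribution to the cuts $[i,j]$,
which is at most $2\eta$. Lemmas~\ref{lem:panel} and~\ref{lem:certain} give
\[
 \en_{G'}(x_{g,j})\le\sum_{i\in R_g}\frac{\kappa(i)}{s^2}+\kappa(j)+2\eta
 \le\frac{2q}{s}+8\eta\le9\eta .
\]
The contribution of $G_0$ is exact, so the error is at most $9\gamma\eta=\zeta$.
\end{proof}

\begin{lemma}\label{lem:mass}
Every block $(R_g,C_g)$ has mass at most $4\zeta$.
\end{lemma}

\begin{proof}
We may assume $|C_g|\ge2$. By the definition of $C_g$, some group $g_1<g$ has a
promising column $j_2\ge\max C_g$, and some group $g_2>g$ has a promising column
$j_1\le\min C_g$. For $i\in R_{g_1}$ and $i'\in R_{g_2}$, the weight
$w([i,i'],[j_1,j_2])$ is at least the mass $\mu$ of $(R_g,C_g)$. Averaging
\eqref{eq:monge} over these $i$ and $i'$, and using Lemma~\ref{lem:ramp}, we get
\[
 2\mu\le\big[\bar d(g_1,j_2)-\bar d(g_1,j_1)\big]
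       +\big[\bar d(g_2,j_1)-\bar d(g_2,j_2)\big]\le8\zeta. \qedhere
\]
\end{proof}

We can now finish. For $g<g^*$ and $j>j^*$, identity \eqref{eq:monge} gives
\[
 \bar d(g,j)-\bar d(g,j^*)\ge d(i^*,j)-d(i^*,j^*)\ge0 .
\]
So every group before $g^*$ has a minimizer, and hence a promising column, that
is at most $j^*$. Symmetrically, every group after $g^*$ has a promising column
that is at least $j^*$. Thus $a(j^*)-1\le g^*\le b(j^*)+1$. Either $g^*$ is one
of the four groups counted for $j^*$, or $j^*\in C_{g^*}$. In the latter case,
Lemmas~\ref{lem:summary} and~\ref{lem:mass} bound the error by
$O(\zeta/s^3)=O(\gamma^2q/s^3)$. Since $q<4\lambda$, this proves
Theorem~\ref{thm:upper}.

\subsection{Blocks and Summaries}\label{sec:tools}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
Let $H$ be the sparsifier and $\lambda_H$ its minimum cut. Call a cut
\emph{near} if it weighs at most $1.1\lambda_H$ in $H$. Every minimum cut of $G$
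is near. As in \cite{Kar00}, $H$ has $n^{O(1)}$ near cuts and a fractional
packing of spanning trees of value $\lambda_H/2$. A random tree of the packing
crosses a given near cut at most $2.2$ times in expectation, and hence at most
twice with constant probability. So some $O(\log n)$ trees have the property
that every near cut crosses one of them at most twice. Fix one of these trees.

We first show that the edges $f$ for which $[e,f]$ is near lie on $O(\log n)$
heavy paths. Call them the partners of $e$. Let $c(e)$ be the weight of the
edges of $H$ whose tree path contains $e$, and let $c(e,f)$ be the weight of
those whose tree path contains both $e$ and $f$. For a partner $f$,
\[
 c(e)+c(f)-2c(e,f)\le1.1\lambda_H .
\]
Since $c(e),c(f)\ge\lambda_H$, this implies $c(e,f)\ge0.45\,c(e)$. Call a
partner maximal if it is not on the way from $e$ to another partner. A tree path
through $e$ contains at most one maximal partner on each side of $e$, so each
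side has at most two of them. The partners thus lie on at most four paths of the
tree, and hence on $O(\log n)$ heavy paths.

Pairs within one heavy path are covered by halving it recursively, with the two
halves at each step forming a block. For distinct heavy paths $P$ and $Q$, split
each at its vertex closest to the other. Any part of $P$ and any part of $Q$ lie
on a common path. For each of these at most four combinations, form a block from
the edges that have a partner in the opposite part. Every near pair is covered,
and every edge lies in $O(\log n)$ blocks.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:summary}]
Let $i_1=\min R$ and $j_1=\min C$, and count all pairs in row $i_1$ and column
$j_1$. By \eqref{eq:monge},
\[
 d(i,j)=d(i_1,j)+d(i,j_1)-d(i_1,j_1)-2w([i_1,i],[j_1,j]).
\]
It remains to underestimate the last weight by at most $O(\mu/k)$.

An edge that contributes to the mass has one endpoint between two consecutive
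rows and the other between two consecutive columns. View it as a weighted point
in a grid. We need the weight of a rectangle in this grid, and we use dyadic
ranges as in \cite{CM05}. The rectangle is a disjoint union of $O(\log^2n)$
dyadic rectangles, and each point lies in $O(\log^2n)$ dyadic rectangles. For
each edge, feed all dyadic rectangles that contain it, with its weight, to a
Misra--Gries summary \cite{MG82} with $k\lceil\log n\rceil^4$ counters. This
summary never overestimates. It underestimates each item by at most the total
weight fed divided by the number of counters, which is $O(\mu/(k\log^2n))$.
Summing over the dyadic pieces gives the bound.
\end{proof}

\end{document}
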